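\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bM}{{\bm M}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{How Large Can a Forging Set Be?\\ Sharp Bounds for Data Forging in Machine Unlearning}
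\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trainer who is asked to unlearn a data point may instead \emph{forge} it, by reporting another point whose gradient is the same up to a tolerance $\epsilon$. Dixit, Hui and Saab bounded the volume of the set of such points by a multiple of $\epsilon^{q/2}$, when $q$ singular values of the mixed derivative of the loss are at least $\gamma$. They later raised the exponent to $q$, with a constant exponential in the data dimension $d$. We remove this exponential factor and determine the worst case. If the mixed derivative is $L$-Lipschitz and the convex data domain contains a ball of radius $\tau$, then the $q$-th root of the largest possible relative volume is, up to absolute constants,
\[
\min\Big\{1,\ \sqrt{\frac dq}\,\frac{L\epsilon}{\gamma^2}+\frac dq\,\frac{\epsilon}{\gamma\tau}\Big\}.
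\]
The upper bound holds for models of every size, and the lower bound for models with at least $Cq\log(2q)$ parameters. A second bound replaces $\gamma$ by the geometric mean of the top $q$ singular values. For batch SGD we show that resampling $m$ points gains a factor $m^{-q/2}$, which is optimal. We also obtain bounds for non-uniform data, multi-step forging and piecewise smooth losses.
\end{abstract}

\section{Introduction}
Privacy law gives people the right to have their data deleted, and machine unlearning \cite{cao,bourtoule} tries to extend that right to trained models. Deletion is hard to verify. A trainer can leave the model as it is and edit the training log, replacing the deleted point by other data that produce almost the same gradient step \cite{thudi}. This is known as data forging.

An auditor who sees such a match needs to know whether it could have occurred by chance. This calls for a bound on the measure of the set of matching points, and the bound must be small at realistic tolerances. The available general bounds \cite{DHS,HDS} deteriorate at least exponentially with the data dimension $d$. For a small color image, $d=3072$. If ten directions in data space are known to move the gradient, the best of these bounds says nothing until the normalized tolerance is below $2^{-307}$. We show that the true threshold is polynomial in the dimension, and we find it up to an absolute constant.

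\subsection{Problem Setup}
Let $f(\bw;\bx)$ be a loss with parameter $\bw\in\R^n$ and data point $\bx$ in a convex domain $D\subset\R^d$. We fix $\bw$ and write
\[
g(\bx):=\nabla_\bw f(\bw;\bx)\in\R^n,\qquad \bM(\bx):=\nabla_\bx\nabla_\bw f(\bw;\bx)\in\R^{n\times d}.
\]
For a target gradient $\by\in\R^n$ and $\epsilon>0$, let
\[
S_\epsilon(\by):=\{\bx\in D:\ \|g(\bx)-\by\|\le\epsilon\}.
\]
The \emph{$\epsilon$-forging set} of a data point $\bx^*$ is $S_\epsilon(g(\bx^*))$. Following \cite{DHS}, suppose that $\bM$ is $L$-Lipschitz and has at most $r<d$ singular values below $\gamma$ at each point, and put $q:=d-r$. Call $D$ a \emph{$\tau$-body} if it is compact, convex and contains a ball of radius $\tau$. We ask what fraction of a $\tau$-body a forging set can occupy, as a function of $\epsilon,d,q,\gamma,L$ and $\tau$.

\subsection{Related Work and Contributions}
\paragraph{Related Work.}
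Forging was introduced by Thudi et al.~\cite{thudi}. Baluta et al.~\cite{baluta} and Suliman et al.~\cite{suliman} gave evidence that it is hard to carry out precisely. The volume question is due to Dixit, Hui and Saab, whose main theorem \cite[Theorem 2]{DHS} gives a bound of order $\epsilon^{q/2}$ for small $\epsilon$. The best result we know of is in their sequel \cite[Theorem 1]{HDS}. With $\mu$ denoting volume and $\omega_j$ the volume of the unit ball of $\R^j$, it reads
\begin{equation}\label{eq:HDS}
\frac{\mu(S_\epsilon(g(\bx^*)))}{\mu(D)}\le \frac{\omega_{d-q}\,\omega_q}{\omega_d}\Big(2+\frac\rho\tau\Big)^d\Big(\frac{2\epsilon}{\gamma\rho}\Big)^q\qquad\text{for all }0<\rho\le\frac{\gamma}{2L}.
\end{equation}
The exponent $q$ is therefore known. So is the local estimate behind it, which we reuse as Lemma~\ref{lem:slice}. Both papers pass from local to global estimates by covering the forging set with balls, which costs a factor of at least $2^d$. For forging over $k$ steps the factor in \cite[Theorem 2]{HDS} is at least $2^{kd}$.

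Our batch analysis is related to small ball estimates for sums and linear images of independent variables with bounded densities \cite{BC,RV,LPP,MMX}. When $n>d$ a random gradient has no density in $\R^n$, so those results do not apply directly. Other borrowed ideas are credited where they are used.

\paragraph{Our Contributions.}
Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1\gamma\Big(4\sqrt{\frac dq}\,\frac L\gamma+\frac{d}{q\tau}\Big).
\end{equation}
Our main result, Theorem~\ref{thm:main}, bounds the relative volume of every forging set by $2(2e\Lambda\epsilon)^q$. It also shows that $(c\min\{1,\Lambda\epsilon\})^q$ is attained once $n\ge Cq\log(2q)$. For fixed $q$, the coefficient of $\epsilon^q$ thus drops from exponential to polynomial in $d$. The first term of $\Lambda$ is unavoidable for every data distribution (Theorem~\ref{thm:lower}).

When $q$ is a fixed fraction of $d$, our lower bound shows that \eqref{eq:HDS} already has the right order, so any substantial gain must use more information than $\gamma$. Theorem~\ref{thm:spectral} obtains one from the product of the singular values. For batches, Theorem~\ref{thm:batch} gives a bound that decreases with the number $m$ of resampled points, whereas the bound of \cite{DHS} grows faster than exponentially in $m$.

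\paragraph{Paper Organization.}
Section~\ref{sec:case} explains the two terms of $\Lambda$ through examples. Section~\ref{sec:smooth} contains the results for smooth losses, Section~\ref{sec:batch} those for batches and trajectories, and Section~\ref{sec:piece} those for piecewise smooth losses. Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\subsection{Notation}
Vector norms are Euclidean and matrix norms are operator norms. The singular values of an $n\times d$ matrix, including zeros, are $\sigma_1\ge\dots\ge\sigma_d$. For a smooth map $F$, we view $\nabla^jF(\bx)$ as a multilinear map, and its norm is the supremum over unit arguments. The open ball of radius $t$ about $\bz$ is $\Ball_t(\bz)$, and $\Ball_t:=\Ball_t(\bm 0)$. The first $q$ coordinates of $\bx$ form the vector $\bx_{[q]}$. The concentration function of a random vector is $Q(\bY,\eta):=\sup_\by\PP(\|\bY-\by\|\le\eta)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

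\section{Case Study: Bilinear and Oscillating Losses}\label{sec:case}
Every map $g:\R^d\to\R^n$ is the gradient of the loss $f(\bw;\bx)=\langle\bw,g(\bx)\rangle$, so we describe examples by giving $g$. Our lower bounds all use the following pigeonhole principle.

\begin{lemma}\label{lem:pigeon}
Suppose that, with probability at least $\theta$, a random vector $\bY$ lies in a given ball of radius $R$ of a $q$-dimensional subspace. Then $Q(\bY,\eta)\ge\theta\,2^{-q}\min\{1,\eta/R\}^q$ for all $\eta>0$.
\end{lemma}
\begin{proof}
Choose $\by$ uniformly in the concentric $q$-dimensional ball of radius $R+\eta$. Each point of the given ball is within $\eta$ of $\by$ with probability $(\eta/(R+\eta))^q$. Now apply Fubini's theorem.
\end{proof}

\paragraph{The boundary can cost a factor $d/q$.} This happens even for a bilinear loss.

\begin{proposition}\label{prop:cone}
Let $n\ge q$, let $D=\{(\bu,\bv)\in\R^q\times\R^{d-q}:\|\bu\|+\|\bv\|\le2\tau\}$, and let $g(\bu,\bv)=(\gamma\bu,\bm 0)\in\R^n$. Then $D$ is a $\tau$-body, $\bM$ is constant, and $\sigma_q(\bM)=\gamma$. If $\bX_1,\dots,\bX_m$ are independent and uniform on $D$, then for all $\eta>0$,
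\[
Q\Big(\sum_{j=1}^m g(\bX_j),\eta\Big)\ge\Big(\frac1{16}\min\Big\{1,\frac{d}{q\tau\gamma}\,\frac{\eta}{\sqrt m}\Big\}\Big)^q .
\]
\end{proposition}
\begin{proof}
The claims on $D$ and $\bM$ are immediate. For a uniform point of $D$, the variable $\|\bu\|/(2\tau)$ has density proportional to $s^{q-1}(1-s)^{d-q}$ on $[0,1]$. Hence
\[
\EE\|\bu\|^2=\frac{4\tau^2q(q+1)}{(d+1)(d+2)}\le\frac{8\tau^2q^2}{d^2}.
\]
The summands are centered, so by Chebyshev's inequality the sum has norm at most $4\sqrt m\,\gamma\tau q/d$ with probability at least $1/2$. Apply Lemma~\ref{lem:pigeon}.
\end{proof}

\paragraph{Curvature can cost a factor $\sqrt{d/q}$.}
Take $n=q=1$ and $g(\bx)=d^{-1}\sum_{i}\sin(\sqrt d\,x_i)$, on a cube whose side is a multiple of the period. Here $L=1$. By Hoeffding's inequality, $\|\bM\|\ge1/2$ outside a fraction $e^{-d/8}$ of the cube. Yet $g$ has mean zero and variance $1/(2d)$, so $|g|\le d^{-1/2}$ on at least half of the cube, however large the cube is. This example is only an illustration, since it has critical points and treats only $q=1$. Theorem~\ref{thm:lower} removes both restrictions.

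\section{Forging for smooth loss functions}\label{sec:smooth}
We use the following conditions on the convex set $D$. They follow from the hypotheses of \cite[Theorem 2]{DHS}, with $q=d-r$.

\paragraph{Assumptions}
\begin{enumerate}
\item[\textbf{A1.}] \textbf{(Smoothness)} The map $g$ is $\mathcal C^1$ on an open set containing $D$.
\item[\textbf{A2.}] \textbf{(Lipschitz mixed derivative)} For some $L>0$ and all $\bx,\bx'\in D$, we have $\|\bM(\bx)-\bM(\bx')\|\le L\|\bx-\bx'\|$.
\item[\textbf{A3.}] \textbf{(Nondegeneracy)} For some $\gamma>0$ and $1\le q\le d$, we have $\sigma_q(\bM(\bx))\ge\gamma$ for all $\bx\in D$.
\end{enumerate}

\subsection{Volume bounds}
We start from the local estimate of \cite[Proposition 1]{HDS}, stated one slice at a time.

\begin{lemma}\label{lem:slice}
Suppose \textbf{A1--A2} hold. Let $S\subset S_\epsilon(\by)$ be a Borel set on which $\sigma_q(\bM)\ge\gamma$, and let $\rho:=\gamma/(4L)$. For every $\bz\in\R^d$ there is a $q$-dimensional subspace $E_\bz$ such that, for every translate $F$ of $E_\bz$, the set $S\cap\Ball_\rho(\bz)\cap F$ has $q$-dimensional volume at most $\omega_q(2\epsilon/\gamma)^q$.
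\end{lemma}

The next lemma takes the place of the covering argument. We write the ambient measure as a mixture of Gaussian-weighted pieces, as in localization methods \cite{eldan}, and compare $S$ with its $t$-neighborhood inside each slice. Pairing the displacements $\bv$ and $-\bv$ cancels the first-order change of the Gaussian weight. This cancellation is what produces the square root in \eqref{eq:Lambda}.

\begin{lemma}\label{lem:avg}
Let $S$ be as in Lemma~\ref{lem:slice}, and let $t>0$ and $\kappa\ge0$. Let $p:\R^d\to[0,\infty)$ be a Borel function with $p(\bx+\bv)p(\bx-\bv)\ge e^{-2\kappa}p(\bx)^2$ for all $\bx\in S$ and $\bv\in\Ball_t$. Then
\[
\int_S p\ \le\ 2\Big(\frac{2\epsilon}{\gamma t}\Big)^q\exp\Big(\kappa+\frac{16\,dL^2t^2}{\gamma^2}\Big)\int_{S+\Ball_t}p .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Choosing $t=1/(\gamma\Lambda)$ gives the first half of our main theorem.

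\begin{theorem}\label{thm:main}
Let $\Lambda$ be as in \eqref{eq:Lambda}.
\begin{enumerate}
\item[(a)] Suppose \textbf{A1--A3} hold on a $\tau$-body $D$. Then for all $\by\in\R^n$ and all $\epsilon>0$,
\[
\frac{\mu(S_\epsilon(\by))}{\mu(D)}\le 2\,(2e\Lambda\epsilon)^q .
\]
\item[(b)] Let $1\le q\le d$, $n\ge Cq\log(2q)$ and $\epsilon,\gamma,L,\tau>0$. There are a $\tau$-body $D$, a point $\bx^*\in D$, and a $\mathcal C^\infty$ loss satisfying \textbf{A1--A3} at every $\bw$, such that
\[
\frac{\mu(S_\epsilon(g(\bx^*)))}{\mu(D)}\ge\big(c\min\{1,\Lambda\epsilon\}\big)^q .
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:main} and part (b) in Appendix~\ref{app:sharp}. In the examples for (b) the matrix $\bM$ does not depend on $\bw$, so they also satisfy the joint regularity assumptions of \cite{DHS}.

\begin{remark}[Degenerate points]
The proof of (a) uses \textbf{A3} only at the points being counted. Without \textbf{A3}, the same bound holds for $S_\epsilon(\by)\cap\{\sigma_q(\bM)\ge\gamma\}$. This also applies to Theorems~\ref{thm:prob} and~\ref{thm:piece}.
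\end{remark}

Part (b) combines Proposition~\ref{prop:cone} with the next theorem. It shows that no choice of domain or data distribution can remove the first term of $\Lambda$. We include sums of $m$ gradients for use in Section~\ref{sec:batch}.

\begin{theorem}\label{thm:lower}
Let $1\le q\le d$, $n\ge Cq\log(2q)$ and $\gamma,L>0$. Let $\bX_1,\bX_2,\dots$ be independent samples from an arbitrary Borel probability measure on $\R^d$. There is a $\mathcal C^\infty$ map $g:\R^d\to\R^n$, satisfying \textbf{A1--A3} on all of $\R^d$, such that
\[
Q\Big(\sum_{j=1}^m g(\bX_j),\eta\Big)\ge\Big(c\min\Big\{1,\sqrt{\frac dq}\,\frac{L}{\gamma^2}\,\frac{\eta}{\sqrt m}\Big\}\Big)^q\qquad\text{for all }\eta>0
\]
holds for $m=1$. If $d\ge256q$, it holds for all $1\le m\le e^{d/64}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Anti-concentration of probability measure for $\epsilon$-forging}
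Suppose the data have density $e^{-V}$, with $V$ being $L_V$-Lipschitz on $D$. The passage from volume to probability in \cite[Theorem 3]{DHS} costs a factor $e^{L_V\diam(D)}$. Since Lemma~\ref{lem:avg} accepts a weight, we avoid this exponential as well.

\begin{theorem}\label{thm:prob}
Suppose \textbf{A1--A3} hold, and let $\PP$ be a probability measure on $\R^d$. Assume one of the following.
\begin{enumerate}
\item[\textbf{P1.}] $D$ is a $\tau$-body on which $\PP$ has density $e^{-V}$, and $V$ is $L_V$-Lipschitz on $D$. In this case put $\xi:=(d+2L_V\diam(D))/(q\tau)$.
\item[\textbf{P2.}] $D$ is closed and convex, possibly all of $\R^d$, and $\PP$ has density $e^{-V}$ with $V\in\mathcal C^2(\R^d)$ and $\nabla^2V\preceq\beta\bI$ for some $\beta>0$. In this case put $\xi:=\sqrt{\beta/q}$.
\end{enumerate}
Then for all $\by\in\R^n$ and $\epsilon>0$,
\[
\PP(S_\epsilon(\by))\le2\,(2e\Lambda_\PP\,\epsilon)^q,\qquad\text{where}\quad\Lambda_\PP:=\frac1\gamma\Big(4\sqrt{\frac dq}\,\frac L\gamma+\xi\Big).
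\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Forging points outside $D$ add at most $\PP(\R^d\setminus D)$. Condition \textbf{P2} holds for any distribution convolved with $N(\bm 0,\beta^{-1}\bI)$, because the resulting density times $e^{\beta\|\bx\|^2/2}$ is log-convex.

\subsection{Volume estimates under different spectral regimes}

\subsubsection*{Case 1: Few sensitive directions, $q\ll d$}
Since $\omega_{d-q}\omega_q\ge\omega_d$, the right side of \eqref{eq:HDS} is at least $2^d(4L\epsilon/\gamma^2)^q$ for every admissible $\rho$. It is therefore vacuous unless $L\epsilon/\gamma^2<2^{-d/q}$. Theorem~\ref{thm:main} gives relative volume at most $2^{-q}$ as soon as
\[
\epsilon\le c\min\Big\{\sqrt{\frac qd}\,\frac{\gamma^2}{L},\ \frac qd\,\gamma\tau\Big\}.
\]

\subsubsection*{Case 2: Many sensitive directions, $q$ comparable to $d$}
Here the weakness of both \eqref{eq:HDS} and Theorem~\ref{thm:main} is that they treat all $q$ singular values as if they were equal to the smallest. The next bound uses each of them, and needs no nondegeneracy assumption.

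\begin{theorem}\label{thm:spectral}
Suppose \textbf{A1--A2} hold on a $\tau$-body $D$. Let $\by\in\R^n$ and $\epsilon>0$, and let $\bar\sigma>0$ be an upper bound for $\|\bM\|$ on $S_\epsilon(\by)$. Then for every $1\le q\le d$,
\[
\frac1{\mu(D)}\int_{S_\epsilon(\by)}\prod_{j=1}^q\sigma_j(\bM(\bx))^2\,d\bx\ \le\ \Big(\frac{ed}{q}\Big(L+\frac{\bar\sigma}\tau\Big)\epsilon\Big)^q .
\]
\end{theorem}

The proof, in Appendix~\ref{app:spectral}, expands the forging set by an injective gradient map. This device comes from the Aleksandrov--Bakelman--Pucci method (see, e.g., \cite{savin}).

For example, let $L=\tau=\bar\sigma=1$ and suppose $\sigma_j(\bM)\ge(d+1-j)/d$ on $D$ for all $j$. With $q=d$ and $\gamma=1/d$, the right side of \eqref{eq:HDS} is at least $(8d^2\epsilon)^d$. Since $d!/d^d\ge e^{-d}$, Theorem~\ref{thm:spectral} bounds the relative volume by $(2e^3\epsilon)^d$.

\section{Forging analysis for batch SGD}\label{sec:batch}
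Suppose a forger replaces $m$ points of a batch of size $B$ by $\bX_1,\dots,\bX_m$. The forgery succeeds if $B^{-1}\sum_{j\le m}g(\bX_j)$ is within $\epsilon$ of a prescribed vector. In \cite{DHS} this is treated as one forging problem in dimension $md$. We use independence instead, through a convolution inequality whose constants do not involve $n$.

\begin{lemma}\label{lem:conv}
Let $\bY_1,\dots,\bY_m$ be independent random vectors in $\R^n$, and let $q\ge1$ and $A,K>0$. If $Q(\bY_j,\eta)\le A(K\eta)^q$ for all $j$ and all $\eta>0$, then for all $\eta>0$,
\[
Q\Big(\sum_{j=1}^m\bY_j,\eta\Big)\le\frac52A\sqrt q\,\Big(\frac{2K\eta}{\sqrt m}\Big)^q .
\]
\end{lemma}

The proof is in Appendix~\ref{app:conv}. For $n=q$ the hypothesis says that the densities are bounded, and the conclusion is known up to constants \cite{BC,MMX}. What we need is the case where $n$ is arbitrarily large compared with $q$.

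\begin{theorem}\label{thm:batch}
Let $\bX_1,\dots,\bX_m$ be independent and uniform on a $\tau$-body $D$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] If \textbf{A1--A3} hold, then for all $\by\in\R^n$,
\[
\PP\Big(\Big\|\frac1B\sum_{j=1}^mg(\bX_j)-\by\Big\|\le\epsilon\Big)\le5\sqrt q\,\Big(\frac{4e\Lambda B\epsilon}{\sqrt m}\Big)^q .
\]
\item[(b)] If $n\ge Cq\log(2q)$, $d\ge256q$ and $m\le e^{d/64}$, then $D$, $\by$ and a loss satisfying \textbf{A1--A3} can be chosen so that this probability is at least $(c\min\{1,\Lambda B\epsilon/\sqrt m\})^q$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(a), Lemma~\ref{lem:conv} applies to $\bY_j=g(\bX_j)$ with $A=2$ and $K=2e\Lambda$. Taking $\eta=B\epsilon$ gives (a). Part (b) is proved in Appendix~\ref{app:sharp}.
\end{proof}

Proposition~\ref{prop:cone} shows that the rate $m^{-q/2}$ cannot be improved for larger $m$ either. The proof of (a) also covers samples from any $\PP$ as in Theorem~\ref{thm:prob} with $\PP(D)=1$, with $\Lambda_\PP$ in place of $\Lambda$. Because (a) is uniform in $\by$, it can be applied conditionally along a trajectory.

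\begin{corollary}\label{cor:traj}
Run batch SGD with step size $h$, drawing $B$ fresh independent uniform points from a $\tau$-body $D$ at each step. Suppose \textbf{A1--A3} hold, with the same constants, at every parameter the iteration can reach. Fix reference points $\bw_k^*$ and tolerances $\delta_k>0$, and put
\[
\mathcal E_k:=\{\|\bw_k-\bw_k^*\|\le\delta_k\},\qquad p_k:=5\sqrt q\,\big(4e\Lambda\sqrt B\,\delta_k/h\big)^q .
\]
Then $\PP(\bigcap_{k\in J}\mathcal E_k)\le\prod_{k\in J}p_k$ for every finite set $J$ of positive integers. Moreover, for $\theta,\alpha\in(0,1)$, the probability that $\prod_{i=1}^k(1-\theta+\theta\bm 1_{\mathcal E_i}/p_i)\ge1/\alpha$ for some $k$ is at most $\alpha$.
\end{corollary}
\begin{proof}
Given the first $k-1$ steps, $\mathcal E_k$ is the event of Theorem~\ref{thm:batch}(a) with $m=B$, $\epsilon=\delta_k/h$ and $\by=(\bw_{k-1}-\bw_k^*)/h$. Its conditional probability is thus at most $p_k$, which gives the first claim. It also shows that the product is a nonnegative supermartingale started at $1$, so Ville's maximal inequality gives the second.
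\end{proof}

The second claim is a standard sequential test \cite{ramdas}. It controls false alarms over an unlimited horizon, while the audit of \cite{HDS} is calibrated for a finite one. However, it assumes nondegeneracy at each step, and \cite{HDS} assumes it only for the $k$-step Jacobian.

\begin{remark}[Multi-step forging]
Under the hypotheses and in the notation of \cite[Theorem 2]{HDS}, the map from a data sequence to the $k$-th iterate satisfies \textbf{A1--A3} on the $\tau$-body $D^k\subset\R^{kd}$, with constants $q_k$, $\gamma_k$ and $2C_k$ \cite[Lemma 1]{HDS}. Theorem~\ref{thm:main}(a) then bounds the relative volume of the $k$-step forging set by
\[
2\Big(\frac{2e\epsilon}{\gamma_k}\Big(8\sqrt{\frac{kd}{q_k}}\,\frac{C_k}{\gamma_k}+\frac{kd}{q_k\tau}\Big)\Big)^{q_k}.
\]
This removes the factor $(2+\rho/\tau)^{kd}$ from that theorem with no further assumption.
\end{remark}

\section{Forging analysis under piecewise smoothness}\label{sec:piece}
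For non-smooth losses, \cite[Theorem 4]{DHS} discards a neighborhood of the singular set and requires $\epsilon$ to be small in terms of its width. Neither is necessary when the smooth pieces are convex. This is the case for ReLU and leaky ReLU networks of any depth. At fixed weights, each activation pattern defines a convex polyhedral cell, on which the output and its backpropagated gradient are affine in the input. For the squared loss, $g$ is therefore a polynomial of degree at most two on each cell.

\begin{theorem}\label{thm:piece}
Let a $\tau$-body $D$ be covered, up to a null set, by convex Borel sets $\Omega_1,\dots,\Omega_N\subset D$. Suppose that on each $\Omega_i$ the map $g$ agrees with a map satisfying \textbf{A1--A3} on $\Omega_i$, with constants $q,\gamma,L$. Let $N_0\le N$ be the largest number of cells that meet one open ball of radius $1/(\gamma\Lambda)$. Then for all $\by\in\R^n$ and $\epsilon>0$,
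\[
\frac{\mu(S_\epsilon(\by))}{\mu(D)}\le2N_0\,(2e\Lambda\epsilon)^q .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The number $N_0$ can be large for a wide network, but some dependence on the cells is unavoidable. For the sawtooth $g(x)=x-\lfloor Nx\rfloor/N$ on $[0,1]$, we have $\mu(S_\epsilon(0))=\min\{1,N\epsilon\}$.

\section{Conclusions and Future Work}\label{sec:concl}
Under the assumptions of \cite{DHS}, the worst-case size of a forging set is governed by the single number $\Lambda\epsilon$. Curvature contributes a factor $\sqrt{d/q}$ to it, and the boundary of the domain a factor $d/q$. As in earlier work, these bounds limit forging by sampling. They do not prevent an adversary from solving for a matching point.

Three questions remain open. First, our lower bound for the curvature term needs $n\ge Cq\log(2q)$, and we do not know the worst case for smaller $n$. Second, Theorem~\ref{thm:spectral} multiplies $L$ by $d/q$, and it would be good to know whether $\sqrt{d/q}$ suffices there too. Third, we have shown the curvature term of the batch bound to be sharp only for $m=1$ and in the range of Theorem~\ref{thm:batch}(b).

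\appendix

\section{Proofs of the upper bounds}

\subsection{Proofs of Lemmas~\ref{lem:slice} and~\ref{lem:avg}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:slice}]
We may assume that $S\cap\Ball_\rho(\bz)$ contains a point $\bx_0$. Let $E_\bz$ be spanned by $q$ leading right singular vectors of $\bM(\bx_0)$. Take $\bx,\bx'\in S\cap\Ball_\rho(\bz)$ with $\bx-\bx'\in E_\bz$. The segment between them lies in $D\cap\Ball_\rho(\bz)$, where $\|\bM-\bM(\bx_0)\|\le2L\rho=\gamma/2$. Integrating along it gives
\[
2\epsilon\ge\|g(\bx)-g(\bx')\|\ge\|\bM(\bx_0)(\bx-\bx')\|-\frac\gamma2\|\bx-\bx'\|\ge\frac\gamma2\|\bx-\bx'\|.
\]
Each slice thus has diameter at most $4\epsilon/\gamma$. By the isodiametric inequality \cite{EG}, its volume is at most that of a $q$-dimensional ball of this diameter.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\rho=\gamma/(4L)$, and let $\varphi$ be the probability density on $\R^d$ proportional to $e^{-d\|\bu\|^2/\rho^2}$. Its second moment is $\rho^2/2$, so Markov's inequality gives $\int_{\Ball_\rho}\varphi\ge1/2$. Put
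\[
p_\bz(\bx):=p(\bx)\varphi(\bx-\bz),\qquad \kappa':=\kappa+\frac{dt^2}{\rho^2}=\kappa+\frac{16\,dL^2t^2}{\gamma^2}.
\]
We have $\varphi(\bu+\bv)\varphi(\bu-\bv)=e^{-2d\|\bv\|^2/\rho^2}\varphi(\bu)^2$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:pair}
\tfrac12\big(p_\bz(\bx+\bv)+p_\bz(\bx-\bv)\big)\ge e^{-\kappa'}p_\bz(\bx)\qquad\text{for }\bx\in S,\ \bv\in\Ball_t .
\end{equation}
Fix $\bz$ and a translate $F$ of the subspace $E_\bz$ from Lemma~\ref{lem:slice}. For $\bx\in S\cap F$, the disc $\bx+(E_\bz\cap\Ball_t)$ lies in $(S+\Ball_t)\cap F$. Integrating \eqref{eq:pair} over $\bv\in E_\bz\cap\Ball_t$ gives
\[
p_\bz(\bx)\le\frac{e^{\kappa'}}{\omega_qt^q}\int_{(S+\Ball_t)\cap F}p_\bz .
\]
Integrate this over $\bx\in S\cap\Ball_\rho(\bz)\cap F$, a set of $q$-dimensional volume at most $\omega_q(2\epsilon/\gamma)^q$, and then over all translates $F$. We obtain
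\[
\int_{S\cap\Ball_\rho(\bz)}p_\bz\le\Big(\frac{2\epsilon}{\gamma t}\Big)^qe^{\kappa'}\int_{S+\Ball_t}p_\bz .
\]
This inequality no longer involves $E_\bz$, so we may integrate it over $\bz\in\R^d$ without choosing $E_\bz$ measurably. By Tonelli's theorem the left side becomes $\int_{\Ball_\rho}\varphi\cdot\int_Sp\ge\frac12\int_Sp$, and the integral on the right becomes $\int_{S+\Ball_t}p$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(a), \ref{thm:prob} and~\ref{thm:piece}}\label{app:main}
Let $D$ be a $\tau$-body with $\Ball_\tau(\bm c)\subset D$. Since $\Ball_t\subset(t/\tau)(D-\bm c)$, convexity gives, as in \cite{DHS},
\begin{equation}\label{eq:dilate}
D+\Ball_t\subset\bm c+(1+t/\tau)(D-\bm c),\qquad\text{hence}\qquad\mu(D+\Ball_t)\le e^{dt/\tau}\mu(D).
\end{equation}
As $D$ is closed, the same holds for the closed ball of radius $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
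Put
\[
t:=\frac1{\gamma\Lambda},\qquad a:=4t\sqrt{\frac dq}\,\frac L\gamma,\qquad b:=\frac{td}{q\tau}.
\]
Then $a+b=1$ and $16\,dL^2t^2/\gamma^2=qa^2$. Apply Lemma~\ref{lem:avg} with $S=S_\epsilon(\by)$, $p=1$ and $\kappa=0$. Together with \eqref{eq:dilate}, it gives $\mu(S)\le2(2\Lambda\epsilon)^qe^{q(a^2+b)}\mu(D)$. Finally, $a^2+b\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Put $t:=1/(\gamma\Lambda_\PP)$, define $a$ as above, and let $b:=t\xi$, so that $a+b=1$. We apply Lemma~\ref{lem:avg} to $S=S_\epsilon(\by)$ and $p=e^{-V}$. It suffices to find an admissible $\kappa$ with $e^\kappa\int_{S+\Ball_t}p\le e^{qb}$.

Under \textbf{P1}, first extend $V|_D$ to an $L_V$-Lipschitz function on $\R^d$, and define $p$ with this extension. Then $\kappa=L_Vt$ is admissible, and $\kappa\le L_Vt\diam(D)/\tau$. The dilation in \eqref{eq:dilate} has Jacobian at most $e^{dt/\tau}$ and moves each point of $D$ by at most $t\diam(D)/\tau$. Changing variables,
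\[
e^\kappa\int_{D+\Ball_t}p\le\exp\Big(\frac t\tau\big(d+2L_V\diam(D)\big)\Big)\int_Dp\le e^{qb}.
\]
Under \textbf{P2}, we have $V(\bx+\bv)+V(\bx-\bv)-2V(\bx)\le\beta\|\bv\|^2$. So $\kappa=\beta t^2/2=qb^2/2\le qb$ is admissible, and $\int_{\R^d}p=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piece}]
Let $t,a,b$ be as in the proof of Theorem~\ref{thm:main}(a), and put $S_i:=S_\epsilon(\by)\cap\Omega_i$. Lemma~\ref{lem:avg}, applied on the convex set $\Omega_i$, gives $\mu(S_i)\le2(2\Lambda\epsilon)^qe^{qa^2}\mu(S_i+\Ball_t)$. The sets $S_i+\Ball_t$ lie in $D+\Ball_t$, and no point belongs to more than $N_0$ of them. Hence $\sum_i\mu(S_i+\Ball_t)\le N_0e^{qb}\mu(D)$, and the claim follows by summing over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}
\begin{proof}
Write $S=S_\epsilon(\by)$, and put
\[
\lambda:=\frac{q}{d\,(L+\bar\sigma/\tau)},\qquad\Phi(\bx):=\bx+\frac\lambda\epsilon\,\bM(\bx)^T\big(g(\bx)-\by\big).
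\]
Then $\lambda L=aq/d$ and $\lambda\bar\sigma/\tau=(1-a)q/d$ for some $a\in(0,1)$. The map $\Phi$ is Lipschitz on $D$, and it moves points of $S$ by at most $\lambda\bar\sigma$. By \eqref{eq:dilate},
\begin{equation}\label{eq:image}
\mu(\Phi(S))\le e^{(1-a)q}\mu(D).
\end{equation}

\textbf{Step 1: $\Phi$ is injective on $S$.} Let $\bx,\bx'\in S$, and put $\bv=\bx-\bx'$, $\bu=g(\bx)-\by$ and $\bu'=g(\bx')-\by$. By \textbf{A2}, both $\bM(\bx)\bv$ and $\bM(\bx')\bv$ are within $L\|\bv\|^2/2$ of $\bu-\bu'$. Since $\|\bu\|,\|\bu'\|\le\epsilon$,
\begin{align*}
\langle\Phi(\bx)-\Phi(\bx'),\bv\rangle&=\|\bv\|^2+\frac\lambda\epsilon\big(\langle\bu,\bM(\bx)\bv\rangle-\langle\bu',\bM(\bx')\bv\rangle\big)\\
&\ge(1-\lambda L)\|\bv\|^2+\frac\lambda\epsilon\|\bu-\bu'\|^2 .
\end{align*}
This is positive for $\bv\ne\bm 0$, because $\lambda L<1$.

\textbf{Step 2: the Jacobian.} By Rademacher's theorem, almost every $\bx\in S$ is an interior point of $D$ at which $\bM$ is differentiable. At such a point,
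\[
\nabla\Phi(\bx)=\bI+\frac\lambda\epsilon\big(\bM(\bx)^T\bM(\bx)+\bm H\big),
\]
where $\bm H$ is the Hessian at $\bx$ of $\langle\bu,g(\cdot)\rangle$, with $\bu=g(\bx)-\by$ held fixed. The matrix $\bm H$ is symmetric and $\|\bm H\|\le L\epsilon$. Thus $\nabla\Phi\succeq(1-\lambda L)\bI+(\lambda/\epsilon)\bM^T\bM$, and
\[
\det\nabla\Phi\ge(1-\lambda L)^{d-q}\Big(\frac\lambda\epsilon\Big)^q\prod_{j=1}^q\sigma_j(\bM)^2\ge e^{-aq}\Big(\frac\lambda\epsilon\Big)^q\prod_{j=1}^q\sigma_j(\bM)^2 .
\]
The last step uses $-\log(1-aq/d)\le aq/(d-aq)$ and $d-q\le d-aq$.

By Step 1 and the area formula \cite{EG}, $\int_S\det\nabla\Phi=\mu(\Phi(S))$. Step 2 and \eqref{eq:image} now give $\int_S\prod_{j\le q}\sigma_j(\bM)^2\le(e\epsilon/\lambda)^q\mu(D)$, which is the claim.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
We first build a map into $\R^q$ that is small and nondegenerate on a large set. We then add coordinates that vanish on this set and restore nondegeneracy elsewhere. Both steps must keep all constants independent of the dimension.

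\subsection{Supporting lemmas}
We use two facts about an $\ell\times N$ matrix $\bG$ with independent $N(0,1)$ entries. The first is the matrix deviation inequality \cite{LMPV}, combined with Dudley's entropy bound \cite[Chapter 8]{HDP}. For a bounded set $T\subset\R^N$ with covering numbers $\mathcal N(T,\eta)$, and for $u\ge0$, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:dev}
\sup_{\bz\in T}\big|\|\bG\bz\|-\sqrt\ell\,\|\bz\|\big|\le C\Big(\int_0^{\diam(T)}\sqrt{\log\mathcal N(T,\eta)}\,d\eta+u\sup_{\bz\in T}\|\bz\|\Big).
\end{equation}
The second is \cite[Theorem II.13]{DS}: for $\ell\le N$ and $u\ge0$,
\begin{equation}\label{eq:smin}
\PP\big(\sigma_\ell(\bG)<\sqrt N-\sqrt\ell-u\big)\le e^{-u^2/2}.
\end{equation}

For $k\ge1$, define
\[
\Theta_k:\R^k\to\mathbb C^{2^k}\cong\R^{2^{k+1}},\qquad\Theta_k(\bx):=2^{-k/2}\big(e^{i\langle\bm s,\bx\rangle}\big)_{\bm s\in\{-1,1\}^k}.
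\]
This is a flat torus of bounded curvature, of the kind introduced by Gromov \cite{gromov}; see also \cite{petrunin}. We have $\|\Theta_k\|=1$ and, for a uniform random sign vector $\bm s$,
\[
\|\nabla^j\Theta_k(\bx)[\bv_1,\dots,\bv_j]\|^2=\EE\prod_{l=1}^j\langle\bm s,\bv_l\rangle^2 .
\]
In particular, $\nabla\Theta_k(\bx)$ has orthonormal columns. For a unit vector $\bv$, the fourth and sixth moments of $\langle\bm s,\bv\rangle$ are at most $3$ and $15$. H\"older's inequality then gives $\|\nabla^j\Theta_k\|\le4$ for $0\le j\le3$.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $C_1$ with the following property. Let $\Omega\subset\R^k$ be a closed ball of radius $R\ge1$, and let
\[
T:=\big\{\Theta_k(\bx),\ \nabla\Theta_k(\bx)\bv,\ \nabla^2\Theta_k(\bx)[\bv,\bv']\ :\ \bx\in\Omega,\ \|\bv\|=\|\bv'\|=1\big\}.
\]
If $\bG$ is an $\ell\times2^{k+1}$ standard Gaussian matrix, then with probability at least $1-2e^{-k}$,
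\[
\sup_{\bz\in T}\big|\|\bG\bz\|-\sqrt\ell\,\|\bz\|\big|\le C_1\sqrt{k\log(2R)} .
\]
\end{lemma}
\begin{proof}
Each of the three expressions has norm at most $4$ and is $4$-Lipschitz in each of $\bx,\bv,\bv'$. Taking $\eta/12$-nets for these variables gives $\mathcal N(T,\eta)\le3(32R/\eta)^{3k}$ for $0<\eta\le8$. Apply \eqref{eq:dev} with $u=\sqrt k$.
\end{proof}

The next lemma is the regularization of Lasry and Lions \cite{LL}. We include the proof to show that the constants are dimension-free.

\begin{lemma}\label{lem:LL}
For every nonempty $A\subset\R^d$ and $s>0$, there is $\phi\in\mathcal C^\infty(\R^d)$ with $|\phi-\dist(\cdot,A)|\le2s$, $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le1/s$.
\end{lemma}
\begin{proof}
Let $\phi_0:=\dist(\cdot,A)$, and put
\[
\phi_1(\bx):=\inf_\bz\Big\{\phi_0(\bz)+\frac{\|\bx-\bz\|^2}{4s}\Big\},\qquad\phi_2(\bx):=\sup_\bz\Big\{\phi_1(\bz)-\frac{\|\bx-\bz\|^2}{2s}\Big\}.
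\]
All three functions are $1$-Lipschitz, with $\phi_0-s\le\phi_1\le\phi_0$ and $\phi_1\le\phi_2\le\phi_1+s/2$. The function $\phi_1-\|\cdot\|^2/(4s)$ is an infimum of affine functions, hence concave. Likewise $\phi_2+\|\cdot\|^2/(2s)$ is convex. Moreover,
\[
\phi_2(\bx)-\frac{\|\bx\|^2}{2s}=\sup_\bz\Big\{\phi_1(\bz)-\frac{\|\bz\|^2}{4s}-\frac{\|\bx-\bz/2\|^2}{s}\Big\}
\]
is concave, as a partial supremum of a jointly concave function. Let $\phi$ be the convolution of $\phi_2$ with a smooth probability density supported in $\Ball_s$. Convolution preserves the Lipschitz bound and the last two properties, so $-\bI/s\preceq\nabla^2\phi\preceq\bI/s$. It changes values by at most $s$.
\end{proof}

\begin{lemma}\label{lem:extend}
For every $K\ge2$ there is $K'$, depending only on $K$, with the following property. Let $1\le q\le d$ and $n\ge Cq\log(2q)$. Let $A\subset\R^d$ be nonempty, and let $U:A+\Ball_{1/K}\to\R^q$ be a $\mathcal C^\infty$ map with
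\[
\|U\|,\ \|\nabla U\|,\ \|\nabla^2U\|\le K\qquad\text{and}\qquad\sigma_q(\nabla U)\ge1/K .
\]
Then there is a $\mathcal C^\infty$ map $H:\R^d\to\R^n$ with $H=(U,\bm 0)$ on $A$, such that $\|\nabla^2H\|\le K'$ and $\sigma_q(\nabla H)\ge1/K'$ on $\R^d$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gauss} with $k=q$, the ball of radius $R=\pi\sqrt q$ about the origin, and $\ell=\lceil4C_1^2q\log(2R)\rceil$. Since $1-2e^{-q}>0$, some matrix $\bG$ satisfies its conclusion. The map $\Psi:=\ell^{-1/2}\bG\Theta_q$ then satisfies
\[
\|\Psi\|,\ \|\nabla\Psi\|,\ \|\nabla^2\Psi\|\le5\qquad\text{and}\qquad\sigma_q(\nabla\Psi)\ge1/2
\]
on $[-\pi,\pi]^q$, and by periodicity on $\R^q$. For a suitable absolute constant $C$ we have $q+\ell\le n$.

Take $\phi$ from Lemma~\ref{lem:LL} with $s=1/(20K)$. Fix smooth functions $\zeta_1,\zeta_2:\R\to[0,1]$ such that $\zeta_1=1$ on $(-\infty,0.6]$, $\zeta_1=0$ on $[0.8,\infty)$, $\zeta_2=0$ on $(-\infty,0.2]$ and $\zeta_2=1$ on $[0.4,\infty)$. Put $\chi_i:=\zeta_i(K\phi)$ and
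\[
H(\bx):=\big(\chi_1(\bx)U(\bx),\ \chi_2(\bx)\Psi(\bx_{[q]}),\ \bm 0\big)\in\R^q\times\R^\ell\times\R^{n-q-\ell}.
\]
On the support of $\chi_1$ we have $\dist(\cdot,A)\le0.9/K$, so $\chi_1U$ extends smoothly by zero. On $A$ we have $K\phi\le0.1$, so $H=(U,\bm 0)$ there. The chain rule gives $\|\nabla\chi_i\|\le CK$ and $\|\nabla^2\chi_i\|\le CK^2$, and the product rule gives $\|\nabla^2H\|\le CK^3$.

Every point satisfies $K\phi<0.6$ or $K\phi>0.4$, so one of $\chi_1,\chi_2$ equals $1$ near it. At that point $\nabla H$ contains the Jacobian of $U$ or of $\Psi(\bx_{[q]})$ as a block of rows. Adding rows does not decrease singular values, so $\sigma_q(\nabla H)\ge1/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We first prove the following normalized statement, in which $K'$ is an absolute constant.

\emph{For every law of $\bX_1$ there is a $\mathcal C^\infty$ map $H:\R^d\to\R^n$ with $\|\nabla^2H\|\le K'$ and $\sigma_q(\nabla H)\ge1/K'$ such that, for each $m$ in the theorem, $\sum_{j\le m}H(\bX_j)$ lies with probability at least $8^{-q}$ in a fixed ball of $\R^q\times\{\bm 0\}$ of radius $4\sqrt{mq/d}$.}

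\textbf{Case 1: $d\ge256q$.} Let $\bG$ be a $q\times2^{d+1}$ standard Gaussian matrix, and put
\[
U:=d^{-1/2}\,\bG\,\Theta_d:\R^d\to\R^q,\qquad K_0:=4+C_1 .
\]
Let $A$ be the set of points $\bx$ such that $\sigma_q(\nabla U(\bx))\ge1/2$ and $\|U\|,\|\nabla U\|,\|\nabla^2U\|\le K_0$ throughout $\Ball_1(\bx)$. These conditions define a closed set of pairs $(\bG,\bx)$.

Fix $\bx$. Since $\nabla\Theta_d(\bx)$ has orthonormal columns, $\sqrt d\,\nabla U(\bx)$ is a $q\times d$ standard Gaussian matrix. By \eqref{eq:smin} with $u=\sqrt d/4$, the first condition fails with probability at most $e^{-d/32}$. By Lemma~\ref{lem:gauss} with $k=d$, $\ell=q$ and $R=1$, the second fails with probability at most $2e^{-d}$. Also $\EE_\bG\|U(\bx)\|^2=q/d$.

Now average over $\bx$ with the law of $\bX_1$. By Fubini's theorem and Markov's inequality, each of the bounds
\[
\PP(\bX_1\notin A)\le9e^{-d/32},\qquad\EE\|U(\bX_1)\|^2\le3q/d
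\]
fails with probability at most $1/3$ over $\bG$. Fix a matrix $\bG$ for which both hold. In particular, $A$ is nonempty.

Let $K:=4K_0$. On $A+\Ball_{1/K}$ we have $\sigma_q(\nabla U)\ge1/2-K_0/K=1/4\ge1/K$. Lemma~\ref{lem:extend} therefore provides $H$. For $m\le e^{d/64}$, the probability that one of $\bX_1,\dots,\bX_m$ lies outside $A$ is at most $9e^{-d/64}\le9e^{-4}<1/4$. By Chebyshev's inequality, $\sum_jU(\bX_j)$ is within $\sqrt{12mq/d}$ of its mean with probability at least $3/4$. The normalized statement follows, with probability at least $1/2$.

\textbf{Case 2: $d<256q$, so that $m=1$.} Take a maximal $1$-separated subset of the torus $\R^q/2\mathbb Z^q$, and lift it to a periodic $1$-separated set $\mathcal P\subset\R^q$. The unit balls about its points cover $\R^q$, and the balls of radius $1/8$ are disjoint. Hence $\mathcal P+\Ball_{1/8}$ fills at least a fraction $8^{-q}$ of the torus. By averaging over translations, we may translate $\mathcal P$ so that
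\[
A:=\{\bx\in\R^d:\ \bx_{[q]}\in\mathcal P+\Ball_{1/8}\}\qquad\text{satisfies}\qquad\PP(\bX_1\in A)\ge8^{-q}.
\]
For $\bx\in A+\Ball_{1/8}$, let $U(\bx):=\bx_{[q]}-\bm a$, where $\bm a$ is the unique point of $\mathcal P$ within $1/4$ of $\bx_{[q]}$. This map is locally affine with $\sigma_1(\nabla U)=\sigma_q(\nabla U)=1$, so Lemma~\ref{lem:extend} applies with $K=8$. On $A$ we have $\|U\|\le1/8\le4\sqrt{q/d}$. This proves the normalized statement, with $K'$ the larger of the constants from the two cases.

\textbf{Scaling.} Put $\lambda:=K'^2\gamma/L$ and $\alpha:=K'^3\gamma^2/L$. Take $H$ for the law of $\bX_1/\lambda$, and let $g(\bx):=\alpha H(\bx/\lambda)$. Then
\[
\sigma_q(\nabla g)\ge\frac{\alpha}{\lambda K'}=\gamma,\qquad\|\nabla^2g\|\le\frac{\alpha K'}{\lambda^2}=L,
\]
so \textbf{A1--A3} hold on $\R^d$. Lemma~\ref{lem:pigeon}, with $\theta=8^{-q}$ and $R=4\alpha\sqrt{mq/d}$, completes the proof.
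\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(b) and~\ref{thm:batch}(b)}\label{app:sharp}
\begin{proof}
Let $m=1$, or let $m$ be as in Theorem~\ref{thm:batch}(b). One of the two terms of $\Lambda$ is at least $\Lambda/2$. If it is the term containing $\tau$, take $D$ and $g$ from Proposition~\ref{prop:cone}. Otherwise take any $\tau$-body $D$, and take $g$ from Theorem~\ref{thm:lower} for the uniform law on $D$. In both cases the loss $\langle\bw,g(\bx)\rangle$ satisfies \textbf{A1--A3} at every $\bw$. For each $\eta>0$ there is then a $\by$ with
\[
\PP\Big(\Big\|\sum_{j=1}^mg(\bX_j)-\by\Big\|\le\eta\Big)\ge\big(c\min\{1,\Lambda\eta/\sqrt m\}\big)^q .
\]
Taking $\eta=B\epsilon$ and dividing by $B$ proves Theorem~\ref{thm:batch}(b). For Theorem~\ref{thm:main}(b), take $m=1$ and $\eta=\epsilon/2$, and choose any $\bx^*\in S_{\epsilon/2}(\by)$. The triangle inequality gives $S_{\epsilon/2}(\by)\subset S_\epsilon(g(\bx^*))$.
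\end{proof}

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
We use the geometric Brascamp--Lieb inequality \cite{ball,barthe}. Let $\mathcal H$ be a Euclidean space, and let $P_j:\mathcal H\to\R^n$ be linear maps with $P_jP_j^*=\bI$ and $\sum_j\theta_jP_j^*P_j=\bI$, where $\theta_j>0$. Then for all integrable $F_j\ge0$,
\begin{equation}\label{eq:BL}
\int_{\mathcal H}\prod_jF_j(P_j\bz)^{\theta_j}\,d\bz\le\prod_j\Big(\int_{\R^n}F_j\Big)^{\theta_j}.
\end{equation}
Its use for marginals and sums follows \cite{ball,RV,LPP}. We apply it to Gaussian smoothings, for which the dimensional constants cancel. The interpolation in Step 2 is the one behind the concavity of Gallager's function in coding theory \cite{gallager}.

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. Let $\bY_j'$ be an independent copy of $\bY_j$. We claim that for all $s>0$ and $\by\in\R^n$,
\begin{equation}\label{eq:kernel}
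\EE\,e^{-s\|\sum_j\bY_j-\by\|^2}\le\prod_{j=1}^m\Big(\EE\,e^{-sm\|\bY_j-\bY_j'\|^2/4}\Big)^{1/m}.
\end{equation}
After translating $\bY_1$ and rescaling all the vectors, we may assume that $\by=\bm 0$ and $s=\pi/m$.

\textbf{Step 1.} Put $\theta:=1-1/m$, and let
\[
\mathcal H:=\Big\{\bz=(\bz_1,\dots,\bz_m)\in(\R^n)^m:\ \sum_j\bz_j=\bm 0\Big\},\qquad P_j\bz:=\bz_j/\sqrt\theta .
\]
The orthogonal projection onto $\mathcal H$ has diagonal blocks $\theta\bI$, so $P_jP_j^*=\bI$. Also $\sum_j\theta\|P_j\bz\|^2=\|\bz\|^2$. Define the random probability densities $\psi_j(\bu):=e^{-\pi\|\bu-\bY_j/\sqrt\theta\|^2}$ on $\R^n$, and let $F_j:=(\EE\,\psi_j^\theta)^{1/\theta}$. Then $F_j(P_j\bz)^\theta=\EE\,e^{-\pi\|\bz_j-\bY_j\|^2}$.

The squared distance from $(\bY_1,\dots,\bY_m)$ to $\mathcal H$ is $\|\sum_j\bY_j\|^2/m$. By Gaussian integration over $\mathcal H$, independence and \eqref{eq:BL},
\[
\EE\,e^{-\pi\|\sum_j\bY_j\|^2/m}=\EE\int_{\mathcal H}\prod_je^{-\pi\|\bz_j-\bY_j\|^2}d\bz=\int_{\mathcal H}\prod_jF_j(P_j\bz)^\theta\,d\bz\le\prod_j\Big(\int F_j\Big)^\theta .
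\]

\textbf{Step 2.} Since $\theta=(1-\frac2m)\cdot1+\frac2m\cdot\frac12$, H\"older's inequality for the expectation gives
\[
F_j\le(\EE\,\psi_j)^{\frac{m-2}{m-1}}\,\big((\EE\,\psi_j^{1/2})^2\big)^{\frac1{m-1}}.
\]
We have $\int\EE\,\psi_j=1$. Completing the square shows that
\[
\int(\EE\,\psi_j^{1/2})^2=\EE\,e^{-\pi\|\bY_j-\bY_j'\|^2/(4\theta)}\le\EE\,e^{-\pi\|\bY_j-\bY_j'\|^2/4}.
\]
H\"older's inequality on $\R^n$ now gives $\int F_j\le(\EE\,e^{-\pi\|\bY_j-\bY_j'\|^2/4})^{1/(m-1)}$. As $\theta/(m-1)=1/m$, this proves \eqref{eq:kernel}.

\textbf{Step 3.} Conditioning on $\bY_j'$ and using the hypothesis,
\[
\EE\,e^{-sm\|\bY_j-\bY_j'\|^2/4}=\int_0^\infty e^{-u}\,\PP\Big(\|\bY_j-\bY_j'\|\le\sqrt{\frac{4u}{sm}}\Big)du\le A\,\Gamma\Big(\frac q2+1\Big)\Big(\frac{4K^2}{sm}\Big)^{q/2}.
\]
Take $s=q/(2\eta^2)$. By Markov's inequality and \eqref{eq:kernel},
\[
\PP\Big(\Big\|\sum_j\bY_j-\by\Big\|\le\eta\Big)\le A\,\Gamma\Big(\frac q2+1\Big)\Big(\frac{2e}q\Big)^{q/2}\Big(\frac{2K\eta}{\sqrt m}\Big)^q .
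\]
Finally, Stirling's bound gives $\Gamma(\frac q2+1)(2e/q)^{q/2}\le\sqrt{\pi q}\,e^{1/(6q)}\le\frac52\sqrt q$.
\end{proof}

\end{document}
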